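\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[all]{xy}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,linktocpage=true,citecolor=blue}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rs}{{\upharpoonright}}

\begin{document}

\title{\bf\Large Which Universal Priors Are Solomonoff Priors?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solomonoff obtained a universal prior from a universal monotone machine, and Levin obtained one by mixing all enumerable semimeasures. Wood, Sunehag and Hutter proved that the two constructions give the same class when the machine is universal by adjunction. They also showed that this class omits some universally dominant semimeasures, and asked for a characterisation of the difference. We strengthen their theorem in two ways. First, adjunction is unnecessary: every machine into which all programs can be compiled with constant length overhead yields exactly a universal mixture. Second, we answer their question. An enumerable semimeasure is a Solomonoff prior if and only if its gaps are maximal up to a constant factor and its digits below the size of the gap are conditionally incompressible. Neither condition implies the other, and the difference between Solomonoff priors and dominant semimeasures survives normalisation.
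\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Universal induction predicts a binary sequence by conditioning a prior that takes every enumerable semimeasure into account. Such a prior can be specified in three ways \cite{Sol64,ZL70,LV08}. A \emph{Solomonoff prior} is the output distribution of a universal monotone machine fed with coin flips. A \emph{universal mixture} gives positive weight to each enumerable semimeasure. A \emph{universally dominant} semimeasure bounds each of them up to a constant factor. Writing $\cU_M$, $\cU_\xi$ and $\cU_\delta$ for the three classes, Wood, Sunehag and Hutter \cite{WSH11} proved
\[
 \cU_M=\cU_\xi\subsetneq\cU_\delta .
\]
They separated the classes by a lower bound on the gap $g_M(x)=M(x)-M(x0)-M(x1)$ of a Solomonoff prior $M$, and left an exact characterisation open.

Later work has added further constructions of the same class. Sterkenburg \cite{Ste17} replaced the coin by any continuous computable measure, and showed that computable weights over any acceptable enumeration suffice; see also the survey \cite{Ste26}. Young \cite{You26} added mixtures of Solomonoff priors, and allowed the machine to act arbitrarily outside its set of code words. In these results a universal machine emulates other machines by means of a fixed input prefix, and the class is described by how its members are built. We go beyond both limitations.

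In Section~\ref{sec:compile} we ask only that the programs of each machine can be computably translated into programs of $V$, with constant length overhead, so that the new output extends the old one. The translation need not be injective or respect prefixes. We prove that the class $\cU_C$ of priors of such machines $V$ is again $\cU_\xi$. This fails if the translation may offer two candidates, or if the overhead may grow at any computable rate.

In Section~\ref{sec:char} we characterise Solomonoff priors by their values. Fix a reference Solomonoff prior $M$. Let $k(x)=\lceil-\log_2 g_M(x)\rceil$, and let $\alpha\rs n$ denote the first $n$ binary digits of $\alpha$. An enumerable semimeasure $\delta$ with $\delta(\epsilon)=1$ is a Solomonoff prior if and only if, for some constant $c$,
\begin{align}
 \delta(x)-\delta(x0)-\delta(x1)&\ge 2^{-k(x)-c} &&\text{for all }x,\tag{G}\\
 K\bigl(\delta(x)\rs n \bigm| x,\,M(x)\rs k(x)\bigr)&\ge n-k(x)-c &&\text{for all }x\ne\epsilon\text{ and }n.\tag{R}
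\end{align}
Here $K$ is prefix complexity. We write $\cU_g$ and $\cU_r$ for the classes defined by (G) and (R).

Section~\ref{sec:not} shows that each condition implies dominance, that neither implies the other, and that the digits of $M(x)$ cannot be left out of (R). It also gives a dominant semimeasure whose predictions are not even asymptotically proportional to those of any Solomonoff prior. Figure~\ref{fig} collects the inclusions.

The model for (R) is the theorem that an enumerable real in $(0,1)$ is a universal halting probability exactly when it is Martin-L\"of random. It is due to Chaitin, Solovay, Calude et al., and Ku\v{c}era and Slaman \cite{Cha75,CHKW01,KS01}; see \cite{BS11}. We use their ideas. The new difficulty is that infinitely many reals, tied together by the semimeasure inequality, must be treated with one constant, each at its own incomputable scale. Our compilers are the monotone analogue of Schnorr's optimal G\"odel numberings \cite{Sch74}, and forcing a translation to be injective by self-reference is familiar from Rogers' isomorphism theorem \cite{Rog58}. For prefix machines, the effect of the notion of universality on output probabilities was studied in \cite{FSW06,BFGM06}.

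\begin{figure}[ht]
\[
\xymatrix{
 &\text{Universally dominant }\cU_\delta&\\
 \cU_g\ar[ur]^{\text{Lemma \ref{lem:gapdom}}}&&\cU_r\ar[ul]_{\text{Lemma \ref{lem:suff}}}\\
 &\cU_M=\cU_\xi=\cU_C=\cU_g\cap\cU_r\ar[ul]^{\text{Theorem \ref{thm:weak}}}\ar[ur]_{\text{Theorem \ref{thm:nogap}}}&
}
\]
\caption{Arrows are strict inclusions. The last two equalities are Theorems~\ref{thm:compile} and~\ref{thm:char}.}\label{fig}
\end{figure}

\section{Definitions}\label{sec:def}

Let $\B=\{0,1\}$. We write $\epsilon$ for the empty string, $\ell(x)$ for length, $\sqsubseteq$ for the prefix relation, and $p^-$ for $p$ without its last bit. The set of infinite extensions of $x$ is $\Gamma_x$, and $\lambda$ is the uniform measure on $\B^\infty$. Logarithms are to base $2$.

A real-valued function $f$ is \emph{enumerable} if it is the pointwise limit of a computable nondecreasing sequence of rational-valued functions, written $f_t\nearrow f$. Negative values are allowed. For $f:\B^*\to\mathbb{R}$ we put
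\[
 f^+(x):=f(x0)+f(x1),\qquad g_f(x):=f(x)-f^+(x),
\]
and call $g_f(x)$ the \emph{gap} of $f$ at $x$.

\begin{definition}
A \emph{semimeasure} is a function $\nu:\B^*\to[0,1]$ with $\nu(\epsilon)=1$ and nonnegative gaps. The set of enumerable semimeasures is $\cM$.
\end{definition}

The equivalences in \cite{WSH11} disregard the value at $\epsilon$. We obtain the same effect by always setting it to $1$.

\begin{definition}
A \emph{monotone machine} $T$ is a Turing machine with a one-way input tape, a one-way output tape and a work tape. In one step it reads at most one bit and prints at most one bit. For $\omega\in\B^\infty$, its whole output is $T(\omega)$ and its output after $t$ steps is $T^t(\omega)$. For $p\in\B^*$, $T(p)$ is everything it prints before asking for a bit beyond $p$. We put $\lambda_T(x):=\lambda\{\omega:T(\omega)\sqsupseteq x\}$.
\end{definition}

By a theorem of Levin, the functions $\lambda_T$ are exactly the members of $\cM$ (\cite{ZL70}; see \cite[Lemma~6]{WSH11}).

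\begin{definition}[The three classical classes]
A machine $V$ is \emph{universal by adjunction} if there are an enumeration $(T_i)$ of all monotone machines, with repetitions allowed, and a computable prefix-free code $I$ such that $V(I(i)p)=T_i(p)$ for all $i,p$, and $V$ prints nothing on other inputs. The \emph{Solomonoff priors} are the functions $\lambda_V$ for such $V$, and form the class $\cU_M$.

The class $\cU_\xi$ of \emph{universal mixtures} consists of the semimeasures that equal $\sum_iw_i\nu_i$ on nonempty strings. Here $(\nu_i)$ is an effective enumeration of $\cM$, and the weights are enumerable and positive with $\sum_iw_i\le1$.

The class $\cU_\delta$ of \emph{universally dominant} semimeasures consists of the $\delta\in\cM$ such that every $\nu\in\cM$ satisfies $\delta\ge c\nu$ for some $c>0$.
\end{definition}

We take $\cU_M=\cU_\xi$ from \cite[Theorem~14]{WSH11}. From now on $(T_i)$ is a standard enumeration, $U$ is the machine with $U(1^i0p)=T_i(p)$, and
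\[
 M:=\lambda_U,\qquad M_t(x):=\lambda\{\omega:U^t(\omega)\sqsupseteq x\}.
\]
The $M_t$ are uniformly computable semimeasures with dyadic rational values. They vanish on strings longer than $t$, and $M_t\nearrow M$.

The next lemma restates the mixture property. Closely related observations appear in \cite{LH15,Ste17,You26}.

\begin{lemma}\label{lem:comp}
For $\delta\in\cM$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\delta\in\cU_M$.
\item[(ii)] For every $\nu\in\cM$ there is $b\in\mathbb{N}$ such that $\delta-2^{-b}\nu$ is enumerable, is nonnegative, and has nonnegative gaps.
\item[(iii)] Statement (ii) holds for $\nu=M$.
\end{enumerate}
Each of the three properties in (ii) persists when $b$ is increased.
\end{lemma}

\begin{proof}
Increasing $b$ adds a positive rational multiple of $\nu$, which proves the last claim.

Assume (i), with $\delta=\lambda_V$, and let $\nu=\lambda_T$. Choose $r$ with $V(rp)=T(p)$ for all $p$. Then
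\[
 \delta(x)-2^{-\ell(r)}\nu(x)=\lambda\{\omega\notin\Gamma_r:V(\omega)\sqsupseteq x\},
\]
which has the three properties. Clearly (ii) implies (iii).

Assume (iii), with $b\ge1$. Then $(\delta-2^{-b}M)/(1-2^{-b})$ lies in $\cM$, so it equals some $\lambda_T$. Let $V$ read $b$ bits, then run $U$ if they are all zero and $T$ otherwise. This machine is universal by adjunction, and $\lambda_V=\delta$.
\end{proof}

For $\alpha\in[0,1]$, the string $\alpha\rs n$ consists of the first $n$ binary digits of $\alpha$. We use the terminating expansion when there is one, except that $1=0.11\ldots$. Thus $0\le\alpha-0.(\alpha\rs n)\le2^{-n}$. Since some machine prints $x$ and halts, $g_M(x)>0$, and we can define $k(x)\in\mathbb{N}$ and $\sigma(x)\in\B^*$ by
\[
 2^{-k(x)}\le g_M(x)<2^{1-k(x)},\qquad \sigma(x):=M(x)\rs k(x).
\]
We can now define the three new classes.

\begin{definition}[Compiled prior]
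A monotone machine $V$ is \emph{universal by compilation} if for every monotone machine $T$ there are a total computable $h:\B^*\to\B^*$ and a constant $c$ such that
\[
 \ell(h(p))\le\ell(p)+c\quad\text{and}\quad V(h(p))\sqsupseteq T(p)\qquad\text{for all }p\in\B^*.
\]
The class of \emph{compiled priors} $\lambda_V$ of these machines is $\cU_C$.
\end{definition}

\begin{definition}[Gap-dominant semimeasure]
A semimeasure $\delta\in\cM$ is \emph{gap-dominant} if every $\nu\in\cM$ satisfies $g_\delta\ge cg_\nu$ for some $c>0$. These form the class $\cU_g$.
\end{definition}

By Lemma~\ref{lem:comp} it is enough to check $\nu=M$, which is condition (G).

\begin{definition}[Gap-random semimeasure]
A semimeasure $\delta\in\cM$ is \emph{gap-random} if there is $c$ such that
\[
 K(\delta(x)\rs n\mid x,\sigma(x))\ge n-k(x)-c\qquad\text{for all }x\ne\epsilon\text{ and all }n.
\]
These form the class $\cU_r$.
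\end{definition}

We use three standard facts \cite{LV08,BS11}. Constants in $O(\cdot)$ may depend on fixed machines and semimeasures, but never on their arguments.
\begin{enumerate}
\item[(K1)] \emph{Coding theorem.} If $m(z|y)\ge0$ is enumerable and $\sum_zm(z|y)\le1$ for all $y$, then $K(z|y)\le-\log m(z|y)+O(1)$.
\item[(K2)] From $n$, a rational within $O(2^{-n})$ of $\alpha$, and $O(1)$ further bits, one can compute $\alpha\rs n$.
\item[(K3)] Suppose $\alpha=\beta+\rho$ and we can enumerate $\beta$ and $\rho$. Then from $\alpha\rs n$ we can compute $\beta$ to within $2^{1-n}$, by enumerating both until their sum exceeds $0.(\alpha\rs n)-2^{-n}$.
\end{enumerate}

\section{Equivalence between compiled priors and universal mixtures}\label{sec:compile}

A machine that is universal by adjunction has the compilers $h(p)=I(i)p$. The converse fails. For example, a machine that simulates $U$ but always fetches its input two bits at a time is universal by compilation, yet no prefix makes it emulate the machine that copies input to output.

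We show that the larger class of machines gives no new priors. The reason is that a compiled program cannot run ahead of a source program that watches it, since the source could then print the opposite bit. Put $u(p):=U^{\ell(p)}(p0^\infty)$. Then $u$ is computable, $u(p^-)\sqsubseteq u(p)$, and
\begin{equation}\label{eq:Ms}
 M_s(x)=2^{-s}\,\#\{p\in\B^s:u(p)\sqsupseteq x\}.
\end{equation}

\begin{lemma}\label{lem:lock}
Let $V$ be universal by compilation. There are a constant $b$, a function $H$ with $\ell(H(p))\le\ell(p)+b$, and a computable sequence $0=t_0<t_1<\cdots$ such that for every $s\ge1$:
\begin{enumerate}
\item[(a)] the cylinders $\Gamma_{H(p)}$, $p\in\B^s$, are pairwise disjoint;
\item[(b)] $V^{t_{s-1}}(\omega)\sqsubseteq u(p^-)$ for all $p\in\B^s$ and $\omega\in\Gamma_{H(p)}$;
\item[(c)] $V^{t_s}(\omega)=u(p)$ for all $p\in\B^s$ and $\omega\in\Gamma_{H(p)}$.
\end{enumerate}
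\end{lemma}

\begin{proof}
Let $h$ compile $U$ into $V$ with overhead $c$. We define a machine $T$, which by the recursion theorem may use its own index $e$. Put $H(p):=h(1^e0p)$ and $b:=c+e+1$. However $T$ behaves, $H$ is total and
\begin{equation}\label{eq:H}
 V(\omega)\sqsupseteq V(H(p))\sqsupseteq T(p)\qquad\text{for all }p\text{ and }\omega\in\Gamma_{H(p)}.
\end{equation}

The machine $T$ works in rounds $s=1,2,\ldots$, and reads one input bit at the start of each round. In round $s$ it has therefore read some $p\in\B^s$. Inductively it has printed $u(p^-)$ and knows $t_{s-1}$. It proceeds as follows.
\begin{enumerate}
\item Test (a) and (b) for this $s$.
\item Extend the output to $u(p)$.
\item Search for the least $t_s>t_{s-1}$ such that $V^{t_s}(\omega)\sqsupseteq u(p')$ for all $p'\in\B^s$ and $\omega\in\Gamma_{H(p')}$.
\item Test (c) for this $s$.
\end{enumerate}
The tests are decidable, since $V^t(\omega)$ depends on at most $t$ bits. Neither the tests nor the search depend on the actual input $p$. If a test fails, $T$ takes the first witness to the failure in a fixed order, acts as follows, and halts.
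\begin{itemize}
\item A witness against (a) is a pair $p'\ne p''$ whose cylinders share a point $\omega$. Then $T$ chooses incomparable extensions of its current outputs on $p'$ and $p''$. It completes its output to the first if $p=p'$, and to the second if $p=p''$.
\item A witness against (b) or (c) gives a string $p'$ and a finite output $v$ of $V$ on some $\omega\in\Gamma_{H(p')}$, where $v$ is not a prefix of the current output of $T$ on $p'$. (For (c) this uses step 3.) If $p=p'$, then $T$ extends its output to a string incomparable with $v$.
\end{itemize}
In either case \eqref{eq:H} would give two incomparable prefixes of $V(\omega)$. So no test ever fails. After step 2 we have $V(H(p'))\sqsupseteq T(p')\sqsupseteq u(p')$ for all $p'\in\B^s$, so the search in step 3 ends. Hence every round is completed, and (a)--(c) hold for all $s$.
\end{proof}

\begin{theorem}\label{thm:compile}
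The compiled priors are exactly the universal mixtures: $\cU_C=\cU_M=\cU_\xi$.
\end{theorem}

\begin{proof}
We have seen that $\cU_M\subseteq\cU_C$. Let $\delta=\lambda_V\in\cU_C$, take $b$, $H$ and $(t_s)$ from Lemma~\ref{lem:lock}, and put $\delta_s(x):=\lambda\{\omega:V^{t_s}(\omega)\sqsupseteq x\}$. Then $\delta_s\nearrow\delta$ and $\delta_0=M_0$.

By \eqref{eq:Ms}, $2^s(M_s(x)-M_{s-1}(x))$ counts the $p\in\B^s$ with $u(p)\sqsupseteq x$ and $u(p^-)\not\sqsupseteq x$. For each such $p$, (b) and (c) show that all of $\Gamma_{H(p)}$ is counted in $\delta_s(x)$ and none of it in $\delta_{s-1}(x)$. These cylinders are disjoint and have measure at least $2^{-s-b}$. Thus
\[
 \delta_s(x)-\delta_{s-1}(x)\ge2^{-b}\bigl(M_s(x)-M_{s-1}(x)\bigr).
\]
So $\delta_s-2^{-b}M_s$ is nonnegative and nondecreasing in $s$, and its limit $\delta-2^{-b}M$ is nonnegative and enumerable. In the same way, (a) and (c) give
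\[
 g_{\delta_s}(x)=\lambda\{\omega:V^{t_s}(\omega)=x\}\ge2^{-s-b}\,\#\{p\in\B^s:u(p)=x\}=2^{-b}g_{M_s}(x).
\]
Letting $s\to\infty$ shows that $\delta-2^{-b}M$ has nonnegative gaps. Lemma~\ref{lem:comp} gives $\delta\in\cU_M$.
\end{proof}

Two natural relaxations of the hypothesis make the theorem false.

\emph{Two candidates.} Let $V$ print its first input bit and then simulate $U$ on the remaining input. If the simulated output starts with the bit already printed, $V$ copies the rest of it. For every $i$ and $p$, one of the programs $01^i0p$ and $11^i0p$ has output extending $T_i(p)$. But $\lambda_V$ has gap zero at $\epsilon$, so it is not a Solomonoff prior. In fact $\lambda_V$ is the counterexample of \cite[Theorem~16]{WSH11}, built from $M$.

\emph{Growing overhead.} Let $f:\mathbb{N}\to\mathbb{N}$ be computable, nondecreasing and unbounded. Let $V$ simulate $U$ with one change. Before supplying the $n$th input bit, if $f(n)>f(n-1)$, it reads an extra bit and halts unless that bit is $0$. The number $z(n)$ of such checks up to bit $n$ is unbounded and at most $f(n)$. Inserting zeros compiles $T_i$ with overhead at most $f(\ell(p))+2i+2$. The simulation receives $n$ bits with probability at most $2^{-z(n)}$, and the other runs have fewer than $2^n$ different outputs. Hence some half of the strings of length $n+1$ have total $\lambda_V$-mass at most $2^{-z(n)}$. So $\lambda_V$ does not even dominate the uniform measure.

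\section{Equivalence between Solomonoff priors and gap-dominant, gap-random semimeasures}\label{sec:char}

We show that $\delta\in\cM$ is gap-random exactly when $\delta-2^{-b}M$ is enumerable for some $b$. The first step is to find room for a freely chosen real inside each gap of $M$.

Fix $x\ne\epsilon$ and write
\[
 a_t:=\tfrac12\bigl(M_t(x)+M_t^+(x)\bigr),\qquad\gamma_t:=g_{M_t}(x).
\]
We call stage $0$ a \emph{checkpoint} of $x$. After a checkpoint $s$, the next checkpoint is the first stage $t$ with $a_t>a_s+\gamma_s/8$, if there is one. Being a checkpoint is decidable. Since $a_t$ converges and $\gamma_t\to g_M(x)>0$, there is a last checkpoint $s(x)$. Let $a(x)$ and $\gamma(x)$ be the values of $a_t$ and $\gamma_t$ at $t=s(x)$.

\begin{lemma}\label{lem:check}
For $x\ne\epsilon$, with $a=a(x)$, $\gamma=\gamma(x)$ and $k=k(x)$, we have
\begin{gather}
 M^+(x)\le a-\tfrac14\gamma,\qquad a+\tfrac12\gamma\le M(x)\le a+\tfrac34\gamma,\label{eq:window}\\
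 \tfrac34\gamma\le g_M(x)\le\tfrac54\gamma,\qquad 2^{-k-1}<\gamma<2^{2-k}.\label{eq:scale}
\end{gather}
Moreover $K(\sigma(x)\mid x,s(x))=O(1)$, and $K(s(x)\mid x,\alpha\rs k)=O(1)$ for all $\alpha\in[a,M(x)]$. In particular $K(s(x)\mid x,\sigma(x))=O(1)$.
\end{lemma}

\begin{proof}
At the last checkpoint, $M_t(x)$ and $M_t^+(x)$ equal $a+\gamma/2$ and $a-\gamma/2$. Both are nondecreasing, and their average later grows by at most $\gamma/8$. So each grows by at most $\gamma/4$. This gives \eqref{eq:window} and \eqref{eq:scale}.

From $x$ and $s(x)$ we compute $a$ and $\gamma$. By \eqref{eq:scale}, \eqref{eq:window} and (K2), $O(1)$ further bits give $k$ and $\sigma(x)$.

Conversely, given $x$ and $\alpha\rs k$, list the checkpoints $s$ with $\gamma_s>2^{-k-1}$ and $|a_s-0.(\alpha\rs k)|\le2^{2-k}$. The list contains $s(x)$. The values $a_s$ of any two listed checkpoints differ by more than $2^{-k-4}$, so the list has bounded length. The position of $s(x)$ in it takes $O(1)$ bits.
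\end{proof}

\begin{lemma}\label{lem:round}
For every enumerable function $\theta(x,s)\in[0,1]$, the function
\[
 R_\theta(\epsilon):=1,\qquad R_\theta(x):=a(x)+\tfrac18\gamma(x)\,\theta(x,s(x))\quad(x\ne\epsilon)
\]
is a gap-dominant enumerable semimeasure, and $R_\theta\le M$.
\end{lemma}

\begin{proof}
A checkpoint $s$ other than the last satisfies $a_s+\gamma_s/8<a(x)$. Hence $R_\theta(x)$ is the supremum of $a_s+\gamma_s\theta(x,s)/8$ over all checkpoints $s$, and so is enumerable. By \eqref{eq:window}, $R_\theta\le M$. Therefore $g_{R_\theta}(\epsilon)\ge g_M(\epsilon)$, and for $x\ne\epsilon$,
\[
 g_{R_\theta}(x)\ge a(x)-M^+(x)\ge\tfrac14\gamma(x)\ge\tfrac15g_M(x).\qedhere
\]
\end{proof}

The reals we insert are variants of Chaitin's number \cite{Cha75}. Put
\[
 \Omega(s|y):=\sum_z2^{-K(s,z|y)}.
\]
This function is enumerable, and $\sum_s\Omega(s|y)\le1$. Chaitin's argument gives
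\begin{equation}\label{eq:chaitin}
 K\bigl(s,\Omega(s|y)\rs j\bigm|y\bigr)\ge j-O(1).
\end{equation}
Indeed, from $y$, $s$ and the $j$ digits we can enumerate the sum until less than $2^{1-j}$ is missing. The first $z$ that has contributed nothing by then satisfies $K(s,z|y)\ge j-1$, and we have computed $(s,z)$.

\begin{lemma}\label{lem:nec}
If $\delta\in\cM$ and $\delta-2^{-b}M$ is enumerable for some $b$, then $\delta$ is gap-random.
\end{lemma}

\begin{proof}
Take $\theta(x,s):=\Omega(s|x,s)$. By Lemmas~\ref{lem:round} and~\ref{lem:comp}, $M-2^{-b'}R_\theta$ is enumerable for some $b'$. Hence so is $\rho:=\delta-2^{-b-b'}R_\theta$.

Fix $x\ne\epsilon$ and write $s=s(x)$ and $k=k(x)$. We may assume $n\ge k$. We have
\[
 \delta(x)=2^{-b-b'}\bigl(a(x)+\tfrac18\gamma(x)\theta(x,s)\bigr)+\rho(x).
\]
Given $x$, $s$ and $\delta(x)\rs n$, fact (K3) and \eqref{eq:scale} let us compute $\theta(x,s)$ to within $O(2^{k-n})$. With $O(1)$ more bits we obtain $k$ and $\theta(x,s)\rs(n-k)$. So by \eqref{eq:chaitin},
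\[
 n-k\le K(\delta(x)\rs n\mid x,s)+O(1)\le K(\delta(x)\rs n\mid x,\sigma(x))+O(1),
\]
where the last step uses $K(\sigma(x)|x,s)=O(1)$.
\end{proof}

For the converse we follow Ku\v{c}era and Slaman \cite{KS01} in asking $\delta(x)$ to answer each increase of $M(x)$ by a proportional increase. An unanswered request locates $\delta(x)$ accurately. To obtain one constant for all $x$, we make the program responsible for each request wait at $x$ until it is answered. A program that waits forever contributes to the gap at $x$, and we show that it has a short description given $\sigma(x)$.

\begin{lemma}\label{lem:suff}
If $\delta\in\cM$ is gap-random, then $\delta-2^{-b}M$ is enumerable and nonnegative for some $b$. In particular $\cU_r\subseteq\cU_\delta$.
\end{lemma}

\begin{proof}
For $x\ne\epsilon$, list effectively and without repetition the strings $p_{x,1},p_{x,2},\ldots$ that $U$ can have read at the moment when its output becomes $x$. The list is infinite and prefix-free. With $w_{x,i}:=2^{-\ell(p_{x,i})}$ we have $M(x)=\sum_iw_{x,i}$.

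Fix an approximation $\delta_t\nearrow\delta$. For a parameter $d\ge1$, put $q_{x,0}:=0$, and let $q_{x,i}:=\delta_t(x)$ for the least $t\ge i$ such that
\[
 \delta_t(x)>q_{x,i-1}+2^{-3d}w_{x,i}.
\]
If there is no such $t$, then $q_{x,i}$ and all later terms are undefined. These numbers are partial computable in $(d,x,i)$. If for some $d$ they are all defined, then
\[
 q_{x,i}-2^{-3d}(w_{x,1}+\dots+w_{x,i})
\]
increases with $i$ from $0$ to $\delta(x)-2^{-3d}M(x)$, and the lemma holds with $b=3d$. So suppose that for every $d$ some term is undefined. We show that $\delta$ is not gap-random.

\emph{The waiting machines.} The machine $W_d$ simulates $U$. Suppose $U$ has read $p_{x,i}$ and is about to print the last bit of $x$. Then $W_d$ first computes $q_{x,i-1}$, next prints the bit, next computes $q_{x,i}$, and only then resumes the simulation. There is a fixed string $r$ with $U(r1^{d-1}0p)=W_d(p)$ for all $d$ and $p$. Putting $\eta_d:=2^{-\ell(r)-d}$, we get
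\begin{equation}\label{eq:split}
 M=\eta_d\lambda_{W_d}+\rho_d,
\end{equation}
where $\rho_d$ is the contribution of the inputs that do not start with $r1^{d-1}0$. It has nonnegative gaps and an approximation $\rho_{d,t}\nearrow\rho_d$ that is uniform in $d$.

Fix $d$. Let $x$ be a shortest string with an undefined term, and let $i\ge1$ be least with $q_{x,i}$ undefined. We drop the subscript $x$ and write $k=k(x)$ and $\sigma=\sigma(x)$. By the choice of $i$,
\begin{equation}\label{eq:stuck}
 q_{i-1}\le\delta(x)\le q_{i-1}+2^{-n},\qquad\text{where }n:=\ell(p_i)+3d.
\end{equation}
All terms belonging to shorter strings are defined. So $W_d$ prints $x$ exactly on the inputs that extend one of $p_1,\dots,p_i$, and on $p_i$ it never prints again. By \eqref{eq:split},
\begin{equation}\label{eq:mass}
 M(x)=\eta_d(w_1+\dots+w_i)+\rho_d(x),\qquad\eta_dw_i\le g_M(x)<2^{1-k}.
\end{equation}
In particular $w_i\le B$, where $B:=2^{1-k}/\eta_d$.

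\emph{A short description of $i$.} Given $(x,\sigma,d)$, we know $k=\ell(\sigma)$ and $B$. Search by dovetailing for $j\ge1$ and $t$ such that $q_{j-1}$ is defined and
\[
 \eta_d(w_1+\dots+w_j)+\rho_{d,t}(x)>0.\sigma-2^{-k}.
\]
The search ends, because $j=i$ works for large $t$. The $j$ found is at most $i$, because $q_{j-1}$ is defined. Since $M(x)\le0.\sigma+2^{-k}$, equation \eqref{eq:mass} gives $w_{j+1}+\dots+w_i\le B$.

Give weight $1/2$ to $j$, and weight $w_l/(2B)$ to every $l>j$ with $w_{j+1}+\dots+w_l\le B$. This procedure can be run on any triple $(x,\sigma,d)$, assigning no weight if the search does not end. Its weights are enumerable and always sum to at most $1$. For our triple, $i$ receives at least $w_i/(2B)$, whether $i=j$ or $i>j$. By (K1),
\[
 K(i\mid x,\sigma,d)\le\ell(p_i)-k+d+O(1).
\]

From $x$, $d$ and $i$ we compute $n$ and $q_{i-1}$. Using \eqref{eq:stuck}, (K2) and $K(d)\le d+O(1)$, we obtain
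\[
 K(\delta(x)\rs n\mid x,\sigma)\le\ell(p_i)-k+2d+O(1)=n-k-d+O(1).
\]
The constant does not depend on $d$, so $\delta$ is not gap-random.
\end{proof}

The characterisation now follows.

\begin{theorem}\label{thm:char}
An enumerable semimeasure is a Solomonoff prior if and only if it is gap-dominant and gap-random. Thus
\[
 \cU_M=\cU_\xi=\cU_C=\cU_g\cap\cU_r .
\]
\end{theorem}

\begin{proof}
Gap dominance says that $\delta-2^{-b}M$ has nonnegative gaps for all large $b$. By Lemmas~\ref{lem:nec} and~\ref{lem:suff}, gap randomness says that $\delta-2^{-b}M$ is enumerable and nonnegative for all large $b$. Apply Lemma~\ref{lem:comp} and Theorem~\ref{thm:compile}.
\end{proof}

Lemma~\ref{lem:comp} and the lemmas of this section use only that $U$ is universal by adjunction. So any Solomonoff prior may serve as the reference $M$, and the class $\cU_r$ does not depend on the choice.

\section{Not all gap-dominant or gap-random semimeasures are universal mixtures}\label{sec:not}

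In this section we see that each of the two conditions lies strictly between being a Solomonoff prior and being dominant. Gap randomness implies dominance by Lemma~\ref{lem:suff}. Gap dominance does too, although it constrains only the probabilities of finite outputs.

\begin{lemma}\label{lem:gapdom}
Every gap-dominant semimeasure is universally dominant: $\cU_g\subseteq\cU_\delta$.
\end{lemma}

\begin{proof}
Let $\delta\in\cU_g$. Call a stage $s$ \emph{$d$-covered} if $\delta(x)>4^{-d}M_s(x)$ for each of the finitely many $x$ with $M_s(x)>0$. This property is computably enumerable. Let $\nu_d$ be the supremum of the $M_s$ for which all stages before $s$ are $d$-covered. Then $\nu:=\sum_{d\ge1}2^{-d}\nu_d\in\cM$, so $g_\delta\ge cg_\nu$ for some $c>0$.

Choose $d$ with $2^{-d}<c$. If $s$ were the first stage that is not $d$-covered, we would have $\nu_d=M_s$, and so
\[
 \delta(x)\ge\sum_{y\sqsupseteq x}g_\delta(y)\ge c2^{-d}\sum_{y\sqsupseteq x}g_{M_s}(y)=c2^{-d}M_s(x)
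\]
for all $x$. This makes $s$ $d$-covered. Hence all stages are $d$-covered, and $\delta\ge4^{-d}M$.
\end{proof}

The necessary condition found in \cite[Lemma~15]{WSH11} is that, for some $c>0$,
\begin{equation}\label{eq:wsh}
 g_\delta(x)\ge c\,2^{-K(\ell(x))}\delta(x)\qquad\text{for all }x.
\end{equation}
It cannot replace gap dominance in Theorem~\ref{thm:char}.

\begin{theorem}\label{thm:nogap}
Some gap-random semimeasure satisfies \eqref{eq:wsh} and is not gap-dominant.
\end{theorem}

\begin{proof}
Let $N(x):=M^+(x)$ if $x=0^n$ with $n$ odd, and $N(x):=M(x)$ otherwise. Since $M^+\le N\le M$, we have $N\in\cM$. Also $g_N(0^n)=0$ for odd $n$. Put $\tau_n:=\sum_{l\ge n}2^{-K(l)}$. Define $\nu(\epsilon):=1$ and $\nu(x):=\tau_{\ell(x)}M(x)$ for $x\ne\epsilon$. Then
\begin{equation}\label{eq:gnu}
 g_\nu(x)=2^{-K(\ell(x))}M(x)+\tau_{\ell(x)+1}\,g_M(x)
\end{equation}
for $x\ne\epsilon$, and the same holds with $\ge$ at $\epsilon$. So $\delta:=(N+\nu)/2$ lies in $\cM$, and it satisfies \eqref{eq:wsh} because $\delta\le M$.

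Apply Lemma~\ref{lem:comp} to $M$ and the semimeasure that has value $M(0^n)$ at $0^{n+1}$ and vanishes on strings containing a $1$. It shows that $M(0^{n+1})-2^{-b}M(0^n)$ is enumerable for some $b$. Hence $N-2^{-b}M$ and $\delta-2^{-b-1}M$ are enumerable. By Lemma~\ref{lem:nec}, $\delta$ is gap-random.

Let $n_d$ be the least odd number larger than every $l$ with $K(l)\le2d$. A machine can read $1^{d-1}0$ and print zeros as it discovers such $l$, so that its whole output is $0^{n_d}$. Thus $g_M(0^{n_d})\ge c'2^{-d}$ for a constant $c'>0$, whereas $2^{-K(n_d)}<4^{-d}$. By \eqref{eq:gnu},
\[
 \frac{g_\delta(0^{n_d})}{g_M(0^{n_d})}\le\frac{2^{-d}}{c'}+\tau_{n_d+1}\longrightarrow0 .\qedhere
\]
\end{proof}

One might expect a simpler randomness condition to suffice, in which only the size of the gap is given and the leading digits of $M(x)$ are not. It does not.

\begin{theorem}\label{thm:weak}
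There is a gap-dominant $\delta\in\cM$ that is not a Solomonoff prior, although
\begin{equation}\label{eq:weak}
 K(\delta(x)\rs n\mid x,k(x))\ge n-k(x)-O(1)\qquad\text{for all }x\ne\epsilon\text{ and all }n.
\end{equation}
In particular all its values on nonempty strings are Martin-L\"of random.
\end{theorem}

\begin{proof}
Put $\theta(x,s):=\Omega(s\mid x,\lceil-\log g_{M_s}(x)\rceil)$ if $g_{M_s}(x)>0$, and $\theta(x,s):=0$ otherwise. Let $\delta:=R_\theta$, which is gap-dominant. At $s=s(x)$, the rounded logarithm is $k(x)+O(1)$.

Let $n\ge k=k(x)$. By Lemma~\ref{lem:check}, from $x$, $k$, $\delta(x)\rs n$ and $O(1)$ further bits we can compute $s(x)$. We then get $a(x)$ and $\gamma(x)$, and by (K2) also $\theta(x,s(x))\rs(n-k)$. So \eqref{eq:chaitin} gives \eqref{eq:weak}.

Suppose that $\delta$ were gap-random. If $\theta(x,s(x))\le2^{-j}$, then $a(x)$ is within $O(2^{-k-j})$ of $\delta(x)$. By Lemma~\ref{lem:check},
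\[
 j-O(1)\le K(\delta(x)\rs(k+j)\mid x,\sigma(x))\le K(j)+O(1),
\]
which bounds $j$. So $\theta(x,s(x))$ is bounded away from $0$. Applying (K1) to $\Omega(s|y)$ gives $K(s(x)\mid x,k(x))=O(1)$, and therefore
\begin{equation}\label{eq:simple}
 K(\sigma(x)\mid x,k(x))=O(1).
\end{equation}

We show that \eqref{eq:simple} is false. Let $\alpha:=\Omega(0|\epsilon)$. Apply Lemma~\ref{lem:comp} to $M$ and the semimeasure that has value $\alpha$ at each $0^n$, $n\ge1$, and vanishes on strings containing a $1$. It shows that $M(0^n)-2^{-b}\alpha$ is enumerable in $n\ge1$, for some $b$.

The gaps of $M$ sum to at most $1$, so at least half of the $n\in\{1,\dots,2^{j+1}\}$ satisfy $k(0^n)\ge j$. They also satisfy $k(0^n)=O(j)$, since a program of length $O(j)$ prints $0^n$ and halts. For these $n$, specifying $j$ and $k(0^n)$ and using \eqref{eq:simple}, (K3) and (K2) gives $K(\alpha\rs j\mid n)=O(\log j)$. Now apply (K1) to
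\[
 m(z|j):=2^{-j-1}\sum_{n=1}^{2^{j+1}}2^{-K(z|n)}.
\]
We get $K(\alpha\rs j\mid j)=O(\log j)$, and so $K(\alpha\rs j)=O(\log j)$. This contradicts \eqref{eq:chaitin}. Hence $\delta$ is not gap-random, and $\delta\notin\cU_M$.
\end{proof}

Finally we apply the characterisation to prediction. A semimeasure predicts either by $\nu(1|x):=\nu(x1)/\nu(x)$ or, after Solomonoff's normalisation, by $\nu(1|x):=\nu(x1)/\nu^+(x)$. The counterexample of \cite{WSH11}, built from $M$, makes the same predictions as $M$ once two bits have been seen. We give one that differs from every Solomonoff prior infinitely often. It has dyadic rational values; the idea of rounding a dominant semimeasure to such values is Levin's (see \cite{BS21}).

\begin{theorem}\label{thm:pred}
There is a gap-dominant $\delta\in\cM$ such that, for every Solomonoff prior $M'$, the ratio $M'(1|0^n)/\delta(1|0^n)$ does not converge. This holds with or without normalisation. In particular the normalised Solomonoff priors form a proper subclass of the normalised universally dominant semimeasures.
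\end{theorem}

\begin{proof}
Take $\theta=0$ and $\delta:=R_\theta$, so that $\delta(x)=a(x)$ for $x\ne\epsilon$. It is dominant by Lemma~\ref{lem:gapdom}. For any dominant $\nu$, both $\nu(0^n)$ and $\nu^+(0^n)$ converge to the same positive limit. So if the ratio converges, then $M'(0^n1)/a(0^n1)$ converges to some $\beta$, which is finite by dominance.

Consider the machine that simulates $U$ and halts after printing its first $1$. Its gap at $x=0^n1$ is $M(x)$. Since $M$ is gap-dominant, these strings satisfy $a(x)\le M(x)=O(2^{-k(x)})$.

Let $(j_n,r_n)$ be a computable sequence in which every element of $\mathbb{N}\times\mathbb{Q}$ occurs infinitely often. Given $j$, choose a rational $r$ with $|r-\beta|<2^{-j}$. Then choose $n$ with $(j_n,r_n)=(j,r)$, so large that $x=0^n1$ satisfies $|M'(x)/a(x)-r|<2^{-j}$. We have
\[
 |M'(x)-r\,a(x)|=O(2^{-k(x)-j}).
\]
The string $x$ determines $j$ and $r$. By Lemma~\ref{lem:check}, $a(x)$ is determined by $x$, $\sigma(x)$ and $O(1)$ further bits. Hence
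\[
 K\bigl(M'(x)\rs(k(x)+j)\bigm|x,\sigma(x)\bigr)=O(1),
\]
with a constant independent of $j$. For large $j$ this contradicts the gap randomness of $M'$.
\end{proof}

\section{Conclusions}

The identity between Solomonoff priors and universal mixtures does not depend on emulation by a prefix. It holds for every monotone machine that admits compilers with constant overhead. The members of this class can also be recognised from their values: they are the enumerable semimeasures that are both gap-dominant and gap-random. A dominant semimeasure therefore fails to be a Solomonoff prior exactly when its gaps are too small or its digits are too compressible. Each failure occurs without the other, and normalisation does not merge the two classes.

Our randomness condition refers to the leading digits of a reference prior, and Theorem~\ref{thm:weak} shows that they cannot simply be omitted. We do not know whether, for gap-dominant $\delta$, they can be replaced by the leading digits $\delta(x)\rs k(x)$ of $\delta$ itself.

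\end{document}
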